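\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lift}[1]{\mathrel{\overline{#1}}}
\newcommand{\A}{\textit{Act}}
\newcommand{\pone}{\texttt{I}}
\newcommand{\ptwo}{\texttt{I\!I}}
\newcommand{\Sim}{\sqsubseteq}
\newcommand{\post}{\mathit{post}}
\newcommand{\Ans}{\mathsf{Ans}}
\newcommand{\Test}{\mathcal{T}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Exp}{\mathbb{E}}

\begin{document}

\title{A Faster Algorithm for Probabilistic Alternating Simulation, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a Las Vegas algorithm for the largest probabilistic alternating simulation
(PA-simulation) of a game with $n$ states. Its expected running time depends on $n$
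as $n^{4+o(1)}$, and as $n^2+n^{1+o(1)}p^3$ if there are $p$ equivalence classes.
For turn-based games, the remaining factor is polynomial in the number of actions
and the bit length of the probabilities. For concurrent games with a fixed number
of actions, it is polynomial in the denominators of the probabilities.
The earlier algorithm of Zhang and Pang is stated to solve $\bigO(n^3)$ linear
programs per action, each with order $n^2$ variables, and to cover all concurrent
games. We show that its reduction to deterministic actions fails for concurrent
games. With probabilities written in binary, PA-simulation is coNP-complete
already for two actions per player. Lowering our exponent $4$ for turn-based games
would give a subquartic algorithm for detecting $4$-cliques.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Simulation preorders justify replacing a system by a simpler one during
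verification. They have been adapted to systems with random transitions~\cite{SL95}
and to games between a system and its environment~\cite{AHKV98}. A probabilistic
game structure (PGS) has both features, and its players may randomise their
simultaneous choices. The corresponding preorder is probabilistic alternating
simulation (PA-simulation), which preserves a fragment of probabilistic
alternating-time temporal logic~\cite{ZP10}.

Zhang and Pang~\cite{ZP12} proposed to compute the largest PA-simulation by
partition refinement. For $n$ states, their stated bound is
$\bigO(n^3\cdot|\A_\pone|)$ linear programs (LPs), each with up to order
$n^2\cdot|\A_\ptwo|$ variables. Merely writing down that many LPs takes order $n^5$
steps. Their LPs test only the deterministic actions of the simulated state.
We shall see that this is enough in turn-based games, but not in concurrent ones.

In this paper we lower the dependence on $n$ to $n^{4+o(1)}$, and to much less when
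the quotient is small. Let $M\leq n^2$ be the number of edges of the transition
graph, $p$ the number of PA-simulation equivalence classes, and $q$ the minimum of
$p$ and the largest out-degree. Suppose that each transition distribution has a
common denominator at most $U$. Our algorithm is randomised, never errs, and takes
expected time $M+npq^{2+o(1)}$ multiplied by
\begin{itemize}
\item $\poly(|\A|,\log nU)$ for turn-based games with any number of actions, and
more generally for games with additive transitions;
\item $\poly(U,\log n)$ for all concurrent games with a fixed number of actions.
\end{itemize}
This is Theorem~\ref{thm:main}. To our knowledge, the second bound is the first
valid pseudo-polynomial bound for concurrent games. The gain over~\cite{ZP12} is in
the dependence on the state space. We do not optimise the other factors, and we use
more memory.

The algorithm never solves an LP afresh. It keeps a candidate answer for each
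comparison, and takes a step of the ellipsoid method only when refinement destroys
that candidate. Our main tool detects this moment. It maintains the feasibility of
a transportation problem with $k$ vertices and binary masses, under arc deletions
\emph{and vertex splits}, in expected total time $k^{2+o(1)}$ times a polynomial in
the bit length. Splits are what allow us to work on blocks instead of states.

Two lower bounds complement the algorithm. For every fixed number of actions, at
least two per player, PA-simulation is coNP-complete when probabilities are given
in binary (Theorem~\ref{thm:conp}). So unless $\mathrm{P}=\mathrm{NP}$, no
polynomial-time algorithm has the generality claimed in~\cite{ZP12}. Moreover, an
$\bigO(n^{4-\epsilon})$ algorithm for turn-based games would detect $4$-cliques in
subquartic time (Theorem~\ref{thm:clique}), which is only known to be possible with
fast matrix multiplication~\cite{EG04}.

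\paragraph{Related work.}
Partition pairs and quotient-sensitive bounds come from non-probabilistic
simulation~\cite{GPP03,RT07}. Baier et al.~\cite{BEM00} decide lifted relations by
maximum flows. For simulation without combined transitions, Zhang et
al.~\cite{ZHEJ08} reuse these flows across refinement steps, and further
improvements appear in~\cite{Zhang08,CR11}. With combined transitions, \cite{ZHEJ08}
solves LPs anew in each iteration. Algorithms for the kernels of game metrics are
given in~\cite{CdAMR10}.

The closest result to our main tool is due to van den Brand et al.~\cite{BCK24}.
They maintain flow feasibility under deletions in almost-linear total time, for
polynomially bounded capacities and a fixed vertex set. From them we take the idea
of adjusting arc lengths along cuts, since such dual information survives
deletions. We also borrow Clarkson's scheme of solving a sample and
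reweighting~\cite{Cla95}, a log-determinant potential as used by
Vaidya~\cite{Vai96}, the counting of cuts by spanning trees~\cite{Kar00,FHHP11},
and sampling through expanders~\cite{BLN20}.

Mannor and Tsitsiklis~\cite{MT09} prove that Blackwell's approachability condition
is NP-hard to check for a single target point. That condition is essentially one
step of PA-simulation with unboundedly many actions. Our reduction needs only two
actions per player. Its use of a parabola follows Matsui~\cite{Mat96}, and it is
related to the exponential lower bound for parametric cuts~\cite{Car83}. The clique
reduction adapts one for all-pairs minimum cuts~\cite{AGI19}.

\paragraph{Structure of the paper.}
Sect.~\ref{sec:prelim} fixes notation. Sect.~\ref{sec:test} determines which mixed
actions have to be tested. Sect.~\ref{sec:monitor} shows how to maintain a lifted
relation, and Sect.~\ref{sec:alg} builds the algorithm on it. The lower bounds are
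in Sect.~\ref{sec:lower}, and Sect.~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

We write $\mathcal{D}(S)$ for the distributions on a finite set $S$, and
$\ip{\Delta}{y}$ for $\sum_s\Delta(s)y(s)$.

\begin{definition}
A PGS consists of a finite set $S$ of labelled states, finite action sets $\A_\pone$
and $\A_\ptwo$, and a function
$\delta:S\times\A_\pone\times\A_\ptwo\rightarrow\mathcal{D}(S)$.
It is \emph{turn-based} if at each state $\delta$ depends on the action of at most
one player. It is \emph{additive} if $\delta(s,a,b)=\mu_{s,a}+\mu'_{s,b}$ for some
real vectors $\mu_{s,a}$ and $\mu'_{s,b}$.
\end{definition}

Turn-based games are additive. Put $n=|S|$, $\ell=|\A_\pone|$, $m=|\A_\ptwo|$ and
$|\A|=\ell m$. The \emph{mixed actions} are the elements of
$\Pi_\pone=\mathcal{D}(\A_\pone)$ and $\Pi_\ptwo=\mathcal{D}(\A_\ptwo)$, and
$\delta$ extends to them bilinearly. Let $\post(s)$ be the union of the supports of
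all $\delta(s,a,b)$, and let $M=\sum_s|\post(s)|$. Each $\delta(s,a,b)$ is given by
its non-zero numerators and one denominator, bounded by an integer $U\geq2$. We
assume that the states come grouped by label.

For $R\subseteq S\times S$, the \emph{lifted relation} $\Delta\lift{R}\Theta$ holds
if some distribution on $R$ has marginals $\Delta$ and $\Theta$. Lifting is monotone
in $R$, is preserved by convex combinations, and takes preorders to preorders. By
the max-flow min-cut theorem,
\begin{equation}\label{eq:hall}
\Delta\lift{R}\Theta\quad\text{iff}\quad
\Delta(A)\leq\Theta(R(A))\ \text{ for all }A\subseteq S,
\end{equation}
where $R(A)$ is the image of $A$. For a preorder it suffices to check up-closed
sets $A$. Equivalently, $\ip{\Delta-\Theta}{y}\leq0$ for all monotone
$y:S\rightarrow[0,1]$.

\begin{definition}[\cite{ZP10}]\label{def:sim}
A relation $R$ is a \emph{PA-\pone-simulation} if, whenever $s\,R\,t$, the states
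have the same label and
\begin{equation}\label{eq:sim}
\forall\pi\in\Pi_\pone\ \exists\pi'\in\Pi_\pone\
\forall\sigma'\in\Pi_\ptwo\ \exists\sigma\in\Pi_\ptwo:\quad
\delta(s,\pi,\sigma)\lift{R}\delta(t,\pi',\sigma').
\end{equation}
The largest one is denoted by $\Sim$.
\end{definition}

Once $\pi$ and $\pi'$ are fixed, convexity lets us restrict $\sigma'$ to
deterministic actions. Let $Z=\Pi_\pone\times(\Pi_\ptwo)^m\subseteq\mathbb{R}^D$
with $D=\ell+m^2$, and define the set of \emph{answers} to $\pi$ by
\[
\Ans_R(s,t,\pi)=\set{(\pi',(\sigma_b)_b)\in Z\mid
\delta(s,\pi,\sigma_b)\lift{R}\delta(t,\pi',b)\text{ for all }b\in\A_\ptwo}.
\]
Then (\ref{eq:sim}) says that every $\pi$ has an answer. By (\ref{eq:hall}), the
answers form a polytope, which shrinks with $R$.

\subsection*{Partition Pairs}

Let $R_0$ relate the states with equal labels, and let $R_{i+1}$ consist of the
pairs of $R_i$ that satisfy (\ref{eq:sim}) for $R=R_i$. Condition (\ref{eq:sim}) is
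reflexive and transitive in $(s,t)$ when $R$ is a preorder, so every $R_i$ is a
preorder. By monotonicity the sequence decreases to $\Sim$.

A preorder is represented by its \emph{partition pair} $(\Sigma,\preceq)$, which
consists of its equivalence classes, called \emph{blocks}, and the induced order on
them. Let $p$ be the number of blocks of $\Sim$, and
$q=\min\set{p,\max_s|\post(s)|}$. Every $R_i$ has at most $p$ blocks, of which at
most $q$ meet any one set $\post(s)$.

\section{Test Sets for Mixed Actions}
\label{sec:test}

The first quantifier in (\ref{eq:sim}) ranges over an infinite set.

\begin{definition}
A finite set $\Test\subseteq\Pi_\pone$ is a \emph{test set} for a PGS if the
following holds for all $R$, $s$ and $t$: if $\Ans_R(s,t,\pi)\neq\emptyset$ for all
$\pi\in\Test$, then $\Ans_R(s,t,\pi)\neq\emptyset$ for all $\pi\in\Pi_\pone$.
\end{definition}

Lemma~8 in the arXiv version of~\cite{ZP12} asserts that testing the deterministic
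actions always suffices. This is not the case.

\begin{example}
Let both players have actions $\set{0,1}$, and let $x_0,x_1$ be absorbing states
with different labels. Let $s$ and $t$ share a third label. On $(a,b)$, state $s$
moves to $x_{a\oplus b}$ and state $t$ moves to $x_b$. On $R_0$, a deterministic
action $a$ is answered by $\sigma_b=a\oplus b$. But if $\pi$ is uniform, then
$\delta(s,\pi,\sigma)$ is uniform on $\set{x_0,x_1}$ for every $\sigma$, while
$\delta(t,\pi',0)$ is concentrated on $x_0$. Hence $s\not\Sim t$.
\end{example}

The reason is that the replies of player \ptwo\ to different deterministic actions
cannot in general be combined into one reply. In additive games they can.

\begin{lemma}\label{lem:additive}
In an additive PGS, the deterministic actions form a test set.
\end{lemma}
\begin{proof}
Let $(\pi'_a,(\sigma_{a,b})_b)$ answer $a$, for each $a\in\A_\pone$. Given $\pi$,
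put $\pi'=\sum_a\pi(a)\pi'_a$ and $\sigma_b=\sum_a\pi(a)\sigma_{a,b}$. Additivity
gives $\delta(s,\pi,\sigma_b)=\sum_a\pi(a)\delta(s,a,\sigma_{a,b})$, and linearity
gives $\delta(t,\pi',b)=\sum_a\pi(a)\delta(t,\pi'_a,b)$. Lifting is preserved by
convex combinations, so $(\pi',(\sigma_b)_b)$ answers $\pi$. \qed
\end{proof}

Other games need a grid, but its mesh does not depend on the number of states.

\begin{lemma}\label{lem:grid}
For all $\ell,m$ there is an integer $c$ such that, in every PGS with these numbers
of actions, the mixed actions whose entries are multiples of $U^{-c}$ form a test
set.
\end{lemma}
\begin{proof}
The set $\Ans_R(s,t,\pi)$ is cut out of $Z$ by the inequalities (\ref{eq:hall}).
After clearing denominators, each of them is a polynomial inequality of degree at
most two in $\pi$ and $z\in Z$, linear in $z$, with integer coefficients bounded by
$U^{2\ell m}$. Suppose some $\pi$ has no answer. By Helly's theorem, some $D+1$ of
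the inequalities already have no solution in $Z$. Let $O$ be the set of all mixed
actions for which these $D+1$ inequalities have no solution in $Z$. It is non-empty,
and it is open in $\Pi_\pone$ because $Z$ is compact.

Let $J$ be the set of $\varepsilon\in(0,1]$ for which some $\pi_1\in\Pi_\pone$ has
all mixed actions within maximum-norm distance $\varepsilon$ in $O$. Then $J$ is a
non-empty interval starting at $0$. It is defined by a first-order formula over the
reals that depends only on $\ell$ and $m$, with the coefficients above as
parameters. By quantifier elimination, this formula is equivalent to a Boolean
combination of sign conditions on fixed integer polynomials in $\varepsilon$ and the
parameters. Substitute the parameters. As $\sup J$ is a boundary point of $J$, it is
a root of one of the resulting polynomials that is not identically zero. The
coefficients of that polynomial are integers bounded by $U^{\bigO(1)}$, so Cauchy's
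bound gives $\sup J>U^{-c}$ for some $c=c(\ell,m)$. Every mixed action is within
$U^{-c}$ of a grid point. Hence $O$ contains a grid point, and that point has no
answer. \qed
\end{proof}

\section{Maintaining a Lifted Relation}
\label{sec:monitor}

A \emph{network} is a bipartite graph whose arcs go from left to right. Each vertex
$v$ has an integer \emph{mass} $d(v)$, non-negative on the left and non-positive on
the right. The masses on the two sides sum to $W$ and $-W$, where $W\geq1$. Each
vertex also has an integer \emph{size} $|v|\geq1$, and the sizes on each side sum to
at most $n$.

A \emph{flow} is a non-negative function on the arcs with net outflow $d(v)$ at
every $v$. The network is \emph{feasible} if it has a flow, and then it has an
integral one. Otherwise it has an \emph{obstacle}: a vertex set $C$ with $d(C)>0$
that no arc leaves.

An \emph{update} either deletes an arc or \emph{splits} a vertex. A split divides
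the mass and the size of the vertex between two copies, both of which inherit all
its arcs. Splits do not affect feasibility.

\begin{proposition}\label{prop:monitor}
There is a randomised \emph{monitor} that reads a network and a sequence of updates
online, and reports an obstacle as soon as the network is infeasible. It never errs,
and the obstacle does not depend on its random choices. If the sequence is fixed in
advance and there are never more than $2q$ vertices, its expected total time is
$q^{2+o(1)}\poly(\log nW)$.
\end{proposition}

We use three algorithms as black boxes.
\begin{itemize}
\item[(F)] A maximum flow and a minimum cut in a graph with $e$ arcs can be computed
deterministically in time $e^{1+o(1)}$ for polynomially bounded
capacities~\cite{BCK23}. Capacity scaling extends this to capacities up to $W$, at
the cost of a factor $\poly(\log W)$.
\item[(E)] Under edge insertions and deletions, the edges of an unweighted graph on
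$k$ vertices can be kept partitioned into connected \emph{pieces} with expansion
$\phi=k^{-o(1)}$. This means that every cut of a piece has at least $\phi$ times as
many edges as the smaller of the degree sums of its sides. The pieces have
$k^{1+o(1)}$ vertices in total, and an update takes amortised time $k^{o(1)}$. This
is~\cite[Theorem~4.3]{BBG22}, made deterministic by using the static decomposition
of~\cite{CGL20}.
\item[(R)] Given a connected graph with $k$ vertices, $e$ edges and $\beta$-bit
weights, one can build in expected time $e\cdot\poly(\beta,\log k)$ a structure
with query time $\poly(\beta,\log k)$ that, with probability at least $1-1/k$,
returns all effective resistances within a factor $2$~\cite[Theorem~2]{SS11}.
\end{itemize}

\subsection*{The Monitor}

Let $h=\lceil c_0\log_2(2nW)\rceil$ for a sufficiently large constant $c_0$, and put
\[
\Lambda=h^2,\qquad\theta=1+1/h,\qquad K=600h\Lambda .
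\]
Note that $2\leq\theta^h\leq3$.

The monitor works in \emph{epochs}. An epoch starts by applying (F) to the whole
current network, with vertices and arcs in a canonical order. If the network is
infeasible, the obstacle found is reported. Otherwise let $k\leq4n$ be twice the
current number of vertices. Every arc $e$ is declared \emph{live} and gets the
\emph{level} $\lambda_e=\Lambda$. An arc whose level drops below $h$ is
\emph{discarded} for the rest of the epoch. The copies of an arc created by a split
inherit its level and status.

The levels define an undirected weighted graph $\Gamma$. A live arc $e=uv$ is an
edge of conductance $c_e=|u||v|2^{\lambda_e}$. One extra vertex is joined to each
$v$ by an edge of conductance $|v|$ and level $0$. For $j\geq0$, the edges of level
at most $j$ have total conductance at most $3n^22^j$.

Let $\tau\geq1$ be the sum, over the spanning trees of $\Gamma$, of the product of
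their conductances. Let $T$ be a random spanning tree chosen proportionally to this
product. For a live arc $e=uv$ put
\[
w_e=\Pr[e\in T]=c_e\,\res(u,v),\qquad\omega_e=w_e+1/k,
\]
where $\res$ is effective resistance and the identity is Kirchhoff's
(see~\cite{LP16}). By the matrix-tree theorem $\tau$ is the determinant of the
reduced Laplacian, and $\ln\det$ is concave. So changing the conductances of the
live arcs to any $c'_e\geq0$ gives
\begin{equation}\label{eq:concave}
\ln\tau'-\ln\tau\leq\sum_e w_e\,(c'_e/c_e-1).
\end{equation}

The epoch repeats the \emph{trial} of Algorithm~\ref{alg:trial}. It ends when the
number of vertices exceeds $k$. It is \emph{aborted} if a trial says so, or if it
exceeds a time budget $k^{2+o(1)}\poly(h)$ that is fixed in Lemma~\ref{lem:epoch}.
In each case a new epoch starts on the current network.

\begin{algorithm}[!ht]
\caption{\label{alg:trial} One trial}
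\begin{algorithmic}
\STATE put each live arc $e$ into $H$ independently with probability $\rho_e$,
\STATE \hspace{10pt} where $\min\set{1,K\omega_e}\leq\rho_e\leq16K\omega_e$
\STATE apply (F) to the network restricted to the arcs of $H$
\STATE {\bf if} it is feasible {\bf then} \hfill (the trial \emph{succeeds})
\STATE \hspace{10pt} read updates until an arc of $H$ is deleted or a vertex is split
\STATE {\bf else} \hfill (the trial \emph{fails})
\STATE \hspace{10pt} let $C$ be the obstacle found; abort if no live arc crosses $C$
\STATE \hspace{10pt} let $j$ be the highest level of a live arc crossing $C$
\STATE \hspace{10pt} {\bf for each} live arc $e$ crossing $C$, independently, {\bf do}
\STATE \hspace{20pt} {\bf if} $e$ leaves $C$: with probability
$\theta^{\lambda_e-j}$ set $\lambda_e:=\min\set{\lambda_e+1,\Lambda}$
\STATE \hspace{20pt} {\bf if} $e$ enters $C$: with probability
$\theta^{\lambda_e-j-1}$ set $\lambda_e:=\lambda_e-1$
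\end{algorithmic}
\end{algorithm}

The monitor reads an update only while it holds a flow of the current network, and
it reports only at the start of an epoch. So it never errs, and its report is
determined by its input. It remains to bound the time.

For a vertex set $C$, let $\|C\|$ be the sum of $\omega_e\theta^{\lambda_e}$ over
the live arcs crossing $C$. Let $\|C\|^+$ be the same sum over those leaving $C$.
The next lemma says that an obstacle for the sample is very unbalanced in the whole
network.

\begin{lemma}\label{lem:cut}
\emph{(i)} If a live arc of level $j$ crosses $C$, then $\|C\|\geq\theta^j/4$.

\noindent\emph{(ii)} With probability at least $1-2^{-h}$, every $C$ that no arc of
$H$ leaves satisfies $\|C\|^+\leq\|C\|/10$.
\end{lemma}
\begin{proof}
Fix $j\in[h,\Lambda]$ and call an edge \emph{heavy} if its level exceeds $j-h$.
Heavy edges are live arcs. Call $T$ \emph{good} if the ends of every live arc of
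level $j$ are joined in $T$ by a path of heavy edges.

Fix an arc $e$ of level $j$ and an edge $e'$ that is not heavy. On the trees in
which $e'$ lies on the path between the ends of $e$, the map $T\mapsto T-e'+e$ is
injective and multiplies weights by $c_e/c_{e'}$. These trees therefore have
probability at most $c_{e'}/c_e$. Summing over $e$ and $e'$, the tree fails to be
good with probability at most $n^2\cdot3n^22^{j-h}/2^j\leq1/4$.

Let $N_C$ be the number of heavy edges of $T$ that cross $C$. Then
\[
\Exp N_C\leq\theta^{h-j}\|C\|\leq3\theta^{-j}\|C\|.
\]
If a live arc of level $j$ crosses $C$, then $N_C\geq1$ for every good tree. Thus
$\Exp N_C\geq3/4$, which proves (i).

For an integer $\alpha\geq1$, let $\mathcal{F}_{j,\alpha}$ be the family of all sets
$F$ that arise as the live arcs of level $j$ leaving some $C$ with
$\|C\|\leq\alpha\theta^j$. Fix such $F$ and $C$. With probability at least $1/2$,
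the tree is good and $N_C\leq12\alpha$. In that case $F$ is determined by $T$ and
the list of heavy tree edges crossing $C$, each with its end in $C$ marked. Indeed,
every arc of level $j$ lies within a component of the heavy part of $T$. In a
component with a listed edge, the list determines which vertices are in $C$, and the
other components contain no arc of $F$. A tree has at most $k$ edges, so it admits
at most $(2k+1)^{12\alpha}$ lists. Averaging over $T$ gives
\[
|\mathcal{F}_{j,\alpha}|\leq2(2k+1)^{12\alpha}\leq2^{13h\alpha}.
\]

Now suppose $\|C\|^+>\|C\|/10$. For some $j$, the set $F$ of live arcs of level $j$
leaving $C$ satisfies $\theta^j\sum_{e\in F}\omega_e>\|C\|/(10\Lambda)$. Put
$\alpha=\lceil\theta^{-j}\|C\|\rceil$, which is at most $4\theta^{-j}\|C\|$ by (i).
Then $F\in\mathcal{F}_{j,\alpha}$ and $\sum_{e\in F}\omega_e\geq\alpha/(40\Lambda)$.
The sample misses such a set with probability at most
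$\exp(-K\alpha/(40\Lambda))=\exp(-15h\alpha)$. A union bound over $j$, $\alpha$ and
$F$ gives at most $\Lambda\sum_{\alpha\geq1}2^{-8h\alpha}\leq2^{-h}$. \qed
\end{proof}

The \emph{gain} of a failed trial is $g=\theta^{-j}\|C\|$, for its $C$ and $j$. By
Lemma~\ref{lem:cut}(i), $g\geq1/4$. A trial does not need to scan all arcs.

\begin{lemma}\label{lem:impl}
A trial can be implemented so that the bounds on $\rho_e$ hold with probability at
least $1-2^{-h}$, an event that is decided before $H$ is drawn. Drawing $H$ and
applying (F) take expected time $k^{1+o(1)}\poly(h)$. Changing the levels takes
expected amortised time $g\,k^{1+o(1)}\poly(h)$. Initialisation and all updates of an
epoch take time $k^{2+o(1)}\poly(h)$.
\end{lemma}
\begin{proof}
Group the live arcs by the pair $(\lambda_e,\lfloor\log_2c_e\rfloor)$, and maintain
each of the $\poly(h)$ groups with (E). An epoch has $\bigO(k^2)$ deletions and at
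most $k$ splits, each touching $\bigO(k)$ arcs. This gives the last claim.

For an arc $e=uv$, put $\hat w_e=8\phi^{-2}/\min\set{\deg u,\deg v}$, with degrees
taken in the piece of $e$. By Cheeger's inequality, the normalised Laplacian of the
piece has spectral gap at least $\phi^2/2$. So the resistance between $u$ and $v$ in
the unweighted piece is at most $2\phi^{-2}(1/\deg u+1/\deg v)$. Conductances in a
piece differ by a factor at most $2$, and Rayleigh monotonicity gives
$w_e\leq\hat w_e$. Also $\hat w_e\geq1/k$.

For $\gamma\geq1$, we can sample arcs independently with any efficiently computable
probabilities bounded by $\gamma\hat w_e$, in expected time
$\gamma k^{1+o(1)}\poly(h)$. Each vertex of each piece marks each of its arcs with
probability $\min\set{1,8\gamma\phi^{-2}/\deg}$, by making geometrically distributed
jumps through its arc list. Each marked arc is then kept with the probability that
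gives the desired total.

First sample with probabilities $\min\set{1,c_1h\hat w_e}$, for a large constant
$c_1$. Divide each sampled conductance by its probability, and add the edges of
level $0$. By the matrix Chernoff bound~\cite{Tro12}, with probability at least
$1-2^{-h-1}$ the resulting Laplacian is within a factor $2$ of that of $\Gamma$ as a
quadratic form. Run (R) on it $\bigO(h)$ times and take medians. After scaling by
$4$, with probability at least $1-2^{-h}$ we have query access to numbers
$\tilde w_e\in[w_e,16w_e]$. Now draw $H$ with
\[
\rho_e=\min\set{1,\ K(\min\set{\tilde w_e,\hat w_e}+1/k)}\leq2K\hat w_e .
\]
Its expected size is $k^{1+o(1)}\poly(h)$, which also bounds the cost of (F).

Given $C$, one pass over the vertices of all pieces finds the pieces that cross $C$,
and hence $j$. In each such piece, of level $\lambda$, take the side with the smaller
degree sum. Mark each arc end on that side with probability $\theta^{\lambda-j}$, and
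keep the marked arcs that cross $C$. Keep those that enter $C$ only with a further
probability $1/\theta$. These are the arcs whose levels are to be changed. By
expansion and $\omega_e\geq1/k$, the expected number of marks is at most
\[
\phi^{-1}\sum_{e\text{ crossing }C}\theta^{\lambda_e-j}\leq\phi^{-1}kg .
\]
Each level change is two updates of (E), and the pass is covered because $g\geq1/4$.
\qed
\end{proof}

\begin{lemma}\label{lem:epoch}
For a suitable budget $k^{2+o(1)}\poly(h)$, and whatever happened before the epoch,
it is aborted while the network is feasible with probability at most $1/2$.
\end{lemma}
\begin{proof}
Fix an integral flow $f$ of the last feasible network of the sequence. Summing over
copies, $f$ is also a flow of every earlier network, and an arc has $f_e=0$ when it
is deleted. An \emph{accident} is one of the following:
\begin{itemize}
\item[(a)] a trial violates the bounds on $\rho_e$, or the conclusion of
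Lemma~\ref{lem:cut}(ii);
\item[(b)] an arc with $f_e>0$ is discarded.
\end{itemize}
Ignore the budget. Stop the analysis at an accident, after $N=kh^6$ trials, at the
end of the epoch or of the input, or just before the network becomes infeasible,
whichever comes first. Until then no trial aborts, since $f$ sends $d(C)>0$ out of
$C$ along live arcs.

\smallskip\noindent\emph{Accidents are rare.}
Accident (a) has probability at most $2N2^{-h}$. For (b), consider
\[
Y=\sum_ef_e\,\theta^{\Lambda-\lambda_e},
\]
where a discarded arc counts with level $h-1$. Initially $Y=W$, and updates do not
change $Y$. Consider a failed trial with $j<\Lambda$, and put
$\zeta=\theta^{\Lambda-j}(1-1/\theta)$. In expectation, $\theta^{\Lambda-\lambda_e}$
falls by $\zeta$ for each live arc leaving $C$, and rises by $\zeta$ for each live
arc entering $C$. So the expected change of $Y$ is $-\zeta d(C)<0$. If $j=\Lambda$,
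then $\zeta<1$ and the expected increase is at most $W$. Hence
$\Exp Y\leq(N+1)W$ when we stop. Accident (b) forces
$Y\geq\theta^{\Lambda-h}\geq2^{h-1}$, so its probability is at most $(N+1)W2^{1-h}$.
For large $c_0$, the two probabilities sum to less than $1/10$.

\smallskip\noindent\emph{A potential.}
Let
\[
\Psi=\ln\tau+\frac1k\sum_{e\text{ live}}\lambda_e\ \geq\ 0 .
\]
The total conductance is at most $3n^22^\Lambda\leq4^\Lambda$, so initially
$\Psi\leq3k\Lambda$.

Suppose a split creates $v_1,v_2$ and turns $\Gamma$ into $\Gamma'$. Sizes add up, so
identifying $v_1$ with $v_2$ and merging parallel edges gives back exactly $\Gamma$.
Therefore $\tau/\tau'=\res_{\Gamma'}(v_1,v_2)$ (see~\cite{LP16}). A resistance is at
least the inverse of the total conductance, so $\ln\tau$ rises by at most $2\Lambda$.
The second term of $\Psi$ rises by at most $\Lambda$. The initial value and all
splits thus contribute at most $6k\Lambda$.

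By (\ref{eq:concave}), deleting a set of live arcs lowers $\Psi$ by at least the sum
of their values $\omega_e$. Let $L$ be the total decrease caused by deletions.

In a failed trial, (\ref{eq:concave}) bounds the change of $\Psi$ by a sum with a
term $\omega_e$ for each raised arc, and a term $-\omega_e/2$ for each lowered or
discarded arc. Without accident (a), and as $\theta\leq3/2$, the expected change is
at most
\[
\theta^{-j}\Big(\|C\|^+-\frac{\|C\|-\|C\|^+}{2\theta}\Big)
\leq g\Big(\frac1{10}-\frac3{10}\Big)=-\frac g5 .
\]
Let $G$ be the sum of the gains of these trials. Since $\Psi\geq0$, we obtain
\begin{equation}\label{eq:total}
\Exp G/5+\Exp L\leq6k\Lambda .
\end{equation}
There are at most $4G$ such trials.

\smallskip\noindent\emph{Successful trials.}
At the start of a trial, let $e_1,e_2,\dots$ be the live arcs that the input will
delete before its next split, in order. This list is determined before $H$ is drawn,
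because the input is fixed. Take its longest prefix whose current values $\omega_e$
sum to at most $1/(32K)$. Call the trial \emph{unlucky} if its probabilities
$\rho_e$ are within their bounds and $H$ meets this prefix. A trial is unlucky with
probability at most $1/2$.

Consider a successful trial without accident that is not unlucky. Before another
trial starts, either a split occurs, or the prefix and the next arc of the list are
all deleted. In the latter case $L$ grows by at least $1/(32K)$. So if $N'\leq N$ is
the number of trials, then
\[
\Exp N'\leq\Exp N'/2+4\,\Exp G+32K\,\Exp L+k+2 .
\]
With (\ref{eq:total}) this gives $\Exp N'=\bigO(kK\Lambda)=\bigO(kh^5)$. For large
$c_0$, the limit of $N$ trials is reached with probability at most $1/10$.

\smallskip\noindent\emph{The budget.}
By Lemma~\ref{lem:impl} and (\ref{eq:total}), the expected time until we stop is at
most $k^{2+o(1)}\poly(h)$. Let the budget be ten times this bound. An abort on a
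feasible network requires an accident, or $N$ trials, or that this time exceeds the
budget. Each has probability at most $1/10$. \qed
\end{proof}

\begin{proof} (of Proposition~\ref{prop:monitor})
Only $\bigO(\log 2q)$ epochs end by doubling the number of vertices, and an epoch
that ends on an infeasible network is followed at once by the report. By
Lemma~\ref{lem:epoch}, the expected number of epochs is $\bigO(\log 2q)$. Each costs
at most $q^{2+o(1)}\poly(h)$, including its initial use of (F). \qed
\end{proof}

\section{A Partition Based Procedure for PA-\pone-Simulation}
\label{sec:alg}

We first pass from one pair of distributions to a polytope of answers. In this
section a relation $R$ is given by a partition and a set of pairs of blocks. It
changes in two ways. A \emph{block split} refines the partition and leaves $R$
unchanged as a relation on states. A \emph{deletion} removes one pair of blocks. The
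partition is always at least as coarse as that of $\Sim$.

\begin{lemma}\label{lem:answer}
Fix $s$, $t$ and a mixed action $\pi$ of bit length $\beta$. For a fixed sequence of
block splits and deletions, an \emph{answer monitor} can detect the first moment at
which $\Ans_R(s,t,\pi)$ is empty. Its expected total time is
$q^{2+o(1)}\poly(|\A|,\beta,\log nU)$, provided that it is handed the changes that
concern $\post(s)$ and $\post(t)$ and can look up the probabilities of blocks.
\end{lemma}
\begin{proof}
We use the ellipsoid method in the following form~\cite[Theorem~6.4.1]{GLS88}.
Suppose a polyhedron in $\mathbb{R}^D$ is defined by inequalities of bit length at
most $\varphi$, and an oracle either confirms that a query point belongs to it or
returns a valid inequality of that length which the point violates. Then a
deterministic algorithm finds a point of the polyhedron, or declares it empty, in
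time $\poly(D,\varphi)$. For $\Ans_R(s,t,\pi)$ we may take
$\varphi=\poly(|\A|,\beta,\log U)$, by (\ref{eq:hall}).

Start this algorithm once. A query outside $Z$ is rejected at once. For a query
$z=(\pi',(\sigma_b)_b)\in Z$, build one network for each $b\in\A_\ptwo$. Its left
vertices are the non-empty sets $P\cap\post(s)$, and its right vertices are the
non-empty sets $Q\cap\post(t)$, where $P,Q$ are blocks. Sizes are cardinalities, and
the arcs are the related pairs of blocks. The masses are
$W\delta(s,\pi,\sigma_b)(P)$ and $-W\delta(t,\pi',b)(Q)$, for a common denominator
$W$ of bit length $\poly(D,\varphi)$. All $m$ networks are feasible iff $z$ is an
answer. Suspend the ellipsoid method and watch them with
Proposition~\ref{prop:monitor}.

Suppose an obstacle is reported for $b$, taking the least such $b$. Let $A$ and $B$
be the sets of states in its left and right parts. Then
$R(A)\cap\post(t)\subseteq B$, so the inequality
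\[
\delta(s,\pi,\sigma_b)(A)\leq\delta(t,\pi',b)(B)
\]
holds for all answers, now and later. It is violated by $z$. Drop the networks and
resume the ellipsoid method with this inequality.

At any moment, the run so far is a legal run for the current polytope. Every reply
was a rejection, so it is also a legal run for the empty set. Hence it makes
$\poly(D,\varphi)$ queries in total and never outputs a point. If it declares
emptiness, the current polytope is empty. While it is suspended, $z$ is an answer.
Finally, the queries and the moments at which they are made do not depend on any
random choice. So each network monitor sees a fixed sequence, and
Proposition~\ref{prop:monitor} gives the time bound. \qed
\end{proof}

Fix a test set $\Test$. A \emph{comparison} for $(s,t)$ consists of one answer
monitor for each $\pi\in\Test$. It is \emph{alive} if $(s,t)$ was in the relation
when it was created and none of its monitors has reported. Algorithm~\ref{alg:refine}
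keeps one \emph{representative} $r_P$ in each block $P$, and compares every state
with every representative in both directions. All choices and updates are made in a
fixed order.

\begin{algorithm}[!ht]
\caption{\label{alg:refine} Computing the partition pair of $\Sim$}
\begin{algorithmic}
\STATE INPUT: a PGS and a test set $\Test$
\STATE OUTPUT: the partition pair $(\Sigma,\preceq)$ of $\Sim$
\STATE let $(\Sigma,\preceq)$ represent $R_0$, and choose a representative in each block
\STATE create comparisons $(s,r)$ and $(r,s)$ for all states $s$ and representatives $r$
\STATE {\bf repeat}
\STATE \hspace{10pt} $X:=$ the states $s$ such that $(s,r_P)$ or $(r_P,s)$ is dead,
where $s\in P\in\Sigma$
\STATE \hspace{10pt} {\bf while} $X\neq\emptyset$ {\bf do}
\STATE \hspace{20pt} make some $r\in X$ a representative; create $(s,r)$ and $(r,s)$
for all $s\in S$
\STATE \hspace{20pt} $P_r:=\set{s\in X\mid(s,r)\text{ and }(r,s)\text{ are alive}}$;
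$X:=X\setminus P_r$
\STATE \hspace{10pt} split the new sets $P_r$ off their blocks, one at a time
\STATE \hspace{10pt} $E:=\set{(P,Q)\mid P\preceq Q\text{ and }(r_P,r_Q)\text{ is dead}}$
\STATE \hspace{10pt} delete the pairs of $E$ from $\preceq$, one at a time
\STATE {\bf until} $E=\emptyset$
\STATE {\bf return} $(\Sigma,\preceq)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Given a PGS and a test set $\Test$ whose elements have bit length at most $\beta$,
Algorithm~\ref{alg:refine} returns the partition pair of the largest
PA-\pone-simulation. It never errs, and its expected time is
\[
\big(M+|\Test|\,npq^{2+o(1)}\big)\cdot\poly(|\A|,\beta,\log nU).
\]
In particular, the largest PA-\pone-simulation is computable in expected time
\begin{itemize}
\item[\emph{(a)}] $(M+npq^{2+o(1)})\cdot\poly(|\A|,\log nU)$ for additive games, and
hence for turn-based games;
\item[\emph{(b)}] $(M+npq^{2+o(1)})\cdot\poly(U,\log n)$ for all games with fixed
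$\ell$ and $m$, where the polynomial depends on $\ell$ and $m$.
\end{itemize}
\end{theorem}
\begin{proof}
We claim that at the start of round $i=0,1,\dots$ the pair $(\Sigma,\preceq)$
represents $R_i$, and a comparison is alive iff its pair is in $R_{i+1}$. For $i=0$
this follows from the definition of a test set. The same argument covers comparisons
created during round $i$, since the relation is still $R_i$ at that point.

Assume the claim for $i$. Then $X$ consists of the states that are not
$R_{i+1}$-equivalent to their representative. As $R_{i+1}$ is a preorder, the sets
$P_r$ and the remainders of the old blocks are its classes. Block splits do not
change the relation, so they kill no comparison. Deleting $E$ therefore yields
$R_{i+1}$. A comparison is then alive iff its pair is in $R_{i+1}$ and every
$\pi\in\Test$ has an answer on $R_{i+1}$, that is, iff the pair is in $R_{i+2}$. This
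proves the claim. The loop ends exactly when $R_{i+1}=R_i$, and this relation is
$\Sim$.

There are at most $p$ representatives, and so at most $2np|\Test|$ answer monitors.
Everything outside the network monitors is deterministic, so Lemma~\ref{lem:answer}
applies to each of them. It remains to account for the bookkeeping.

The sets $X$ and $E$ are read off the comparisons that were created, or that died,
since these sets were last computed. A new representative costs $\bigO(n)$ further
operations, which covers moving states and extending the table of $\preceq$. Every
round but the last deletes a pair of blocks, and there are $\bigO(p^2)$ deletions.
All this takes $\bigO(np)$ operations.

For each state $s$ we store the blocks $P$ that meet $\post(s)$, together with
$|P\cap\post(s)|$ and the numbers $\delta(s,a,b)(P)$. When a block is split, its
smaller half gets a new name, and we scan the predecessors of the states in that
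half. A state is in a smaller half at most $\log_2n$ times, so the tables need
$\bigO(M\log n)$ changes in total.

A block split concerns the networks involving $s$ only if $\post(s)$ meets the
smaller half. This happens at most $\min\set{p,|\post(s)|\log_2n}=\bigO(q\log n)$
times. Each time, a vertex with at most $q$ arcs is split or renamed in each of these
networks. Each pair of blocks keeps a list of the arcs that currently represent it,
so a deletion reaches only the networks that contain it. These costs add
$\bigO(mq^2\log n)$ operations per answer monitor to those of Lemma~\ref{lem:answer}.

Parts (a) and (b) follow with the test sets of Lemmas~\ref{lem:additive}
and~\ref{lem:grid}, which have sizes $\ell$ and at most $(U^c+1)^\ell$. \qed
\end{proof}

\paragraph{Time complexity.}
Since $q\leq p\leq n$ and $M\leq n^2$, the dependence on the state space is at most
$n^{4+o(1)}$. It is $n^{2+o(1)}$ when $p\leq n^{1/3}$, which is essentially the size
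of a dense transition table. For bounded out-degree it is $np$, up to logarithmic
factors.

\paragraph{Space complexity.}
All networks are stored at the same time, and the only space bound we claim is the
time bound. When $p$ is close to $n$, this can be well above the space used
in~\cite{ZP12}.

\paragraph{Remark.}
For $m=1$, Definition~\ref{def:sim} gives strong probabilistic simulation, with
combined transitions, on state-labelled probabilistic automata. Part (a) therefore
also improves the dependence on the state space of the LP based algorithms for that
relation~\cite{ZHEJ08,ZP12}.

\section{Lower Bounds}
\label{sec:lower}

Both reductions start by realising a given partial order inside a game. Adding
further states to the game afterwards does not change $\Sim$ on the existing ones.

\begin{lemma}\label{lem:poset}
For every finite partial order $(P,\leq)$ there is a turn-based PGS with $3|P|+2$
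states, $\ell=2$, $m=1$ and denominators at most $|P|$, whose states include $P$ and
in which $\Sim$ coincides with $\leq$ on $P$.
\end{lemma}
\begin{proof}
Take absorbing states $o,o'$ with different labels. For each $w\in P$ take states
$w^0,w^1$ that share a label used nowhere else. State $w^0$ moves to $o$, and at
$w^1$ player \pone\ chooses between $o$ and $o'$. Then $w^0\Sim w^1$ and
$w^1\not\Sim w^0$. The elements of $P$ share one more label. State $u\in P$ draws
$w\in P$ uniformly, and moves to $w^1$ if $w\leq u$ and to $w^0$ otherwise. The
labels force a lifting to match equal $w$. So $u\Sim u'$ iff $w\leq u$ implies
$w\leq u'$ for all $w$, that is, iff $u\leq u'$. \qed
\end{proof}

\begin{lemma}\label{lem:chance}
Add to this game two states $s,t$ with equal labels and successors in $P$, where $t$
moves according to one distribution $\nu$ whatever the players do. Then $s\not\Sim t$
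iff there are $\pi\in\Pi_\pone$ and a monotone $y:P\rightarrow\mathbb{R}$ with
$\ip{\delta(s,\pi,b)-\nu}{y}>0$ for all $b\in\A_\ptwo$.
\end{lemma}
\begin{proof}
An action $\pi$ has no answer iff
$\min_\sigma\max_y\ip{\delta(s,\pi,\sigma)-\nu}{y}>0$, where $y$ ranges over the
monotone maps into $[0,1]$. By the minimax theorem we may exchange $\min$ and $\max$.
The signs are unaffected by shifting $y$ or scaling it by a positive factor. \qed
\end{proof}

\begin{theorem}\label{thm:conp}
For all fixed $\ell,m\geq2$, deciding $s\Sim t$ is coNP-complete when probabilities
are given in binary. Hardness holds even if all states but one are turn-based.
\end{theorem}
\begin{proof}
A certificate for $s\not\Sim t$ is a sequence of at most $n^2$ deletions of pairs
from $R_0$, after which $(s,t)$ is absent. Each deletion comes with a mixed action
that has no answer on the current relation. By Lemma~\ref{lem:grid}, these actions
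need only $\bigO(\log U)$ bits. Each deletion is checked by an LP whose variables are
the answer and its $m$ distributions on the relation. So the problem is in coNP.

For hardness we may take both action sets to be $\set{0,1}$, since actions can be
duplicated. We reduce from Max-Cut. Let the graph have vertices $1,\dots,N$ and edge
set $E$, and let the threshold be an integer $\kappa\geq1$.

\smallskip\noindent\emph{A polynomial.}
Take independent Boolean variables $x_i,\bar x_i$, and put $z_i=1-\bar x_i$. Let
$\alpha_i=4^{-i}$, $A=\sum_i\alpha_ix_i$, $B=\sum_i\alpha_iz_i$ and
$\eta=\alpha_N^2/(18N^2)$. For $\xi\in[0,1]$ define
\begin{align*}
Q={}&-(\xi-A)(\xi-B)-\frac12\sum_i\alpha_i^2(x_i-z_i)^2\\
&+\eta\Big(\sum_{\set{i,j}\in E}(x_i\bar x_j+x_j\bar x_i)-\kappa+\frac12\Big).
\end{align*}
Suppose $x\neq z$, and let $i$ be the first index where they differ. Then
$|A-B|\leq\frac43\alpha_i$, and the first term is at most
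$(A-B)^2/4\leq\frac49\alpha_i^2$. So the first two terms sum to at most
$-\alpha_N^2/18$. The last term is less than $\eta N^2$, and hence $Q<0$. If $x=z$,
the maximum over $\xi$ is attained at $\xi=A$. It equals
$\eta(\gamma-\kappa+\frac12)$, where $\gamma$ is the size of the cut $x$. Thus $Q$
takes a positive value iff some cut has size at least $\kappa$.

Expand $Q$ using $x_i^2=x_i$ and $z_i^2=z_i$. The products $x_iz_i$ cancel, and
\[
Q=F+\xi G-\xi^2 .
\]
Here $G=A+B$ is affine in $x,\bar x$, and $F$ is an affine function plus a
\emph{non-negative} combination of the products $x_i\bar x_j$ with $i\neq j$.

\smallskip\noindent\emph{A partial order.}
Let $P_0$ have a least element $\bot$, a greatest element $\top$, elements
$u_i,\bar u_i$, and for $i\neq j$ an element $v_{ij}$ below $u_i$ and $\bar u_j$.
Let $P$ be $P_0$ with one more element $\ast$, incomparable with all others. Turn $F$
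and $G$ into linear forms in $y\in\mathbb{R}^P$ by the substitutions
\begin{gather*}
1\mapsto I(y)=y(\top)-y(\bot),\qquad x_i\bar x_j\mapsto y(v_{ij})-y(\bot),\\
x_i\mapsto y(u_i)-y(\bot),\qquad\bar x_i\mapsto y(\bar u_i)-y(\bot).
\end{gather*}
We claim that $Q$ takes a positive value iff
\begin{equation}\label{eq:parabola}
F(y)+\xi G(y)-\xi^2I(y)>0\quad\text{for some }\xi\in[0,1]
\text{ and some monotone }y .
\end{equation}
On $P_0$, a monotone $y$ is a constant plus a non-negative combination of indicators
of up-closed sets that contain $\top$ and not $\bot$. The forms vanish on constants,
so it suffices to consider these indicators. Such an indicator defines an assignment
$x_i=y(u_i)$, $\bar x_i=y(\bar u_i)$, and satisfies $y(v_{ij})\leq x_i\bar x_j$.
Every assignment arises in this way with equality for all $i\neq j$. The claim
follows because the products have non-negative coefficients.

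\smallskip\noindent\emph{The game.}
Let $V(y)=y(\ast)-y(\bot)$, and for $a\in\set{0,1}$ put
\[
D_{a,0}=F+a(G-V),\qquad D_{a,1}=V-aI .
\]
We identify these forms with their coefficient vectors, whose entries sum to zero.
Let $\nu$ be uniform on $P$. Choose a rational $\varepsilon>0$ of polynomial bit
length such that all $\nu+\varepsilon D_{a,b}$ are distributions. Add states $s,t$ to
the game of Lemma~\ref{lem:poset}, with
$\delta(s,a,b)=\nu+\varepsilon D_{a,b}$ and $\delta(t,a,b)=\nu$. Apply
Lemma~\ref{lem:chance} with $\xi=\pi(1)$. It says that $s\not\Sim t$ iff some
$\xi\in[0,1]$ and some monotone $y$ satisfy
\[
F(y)+\xi G(y)>\xi V(y)\qquad\text{and}\qquad V(y)>\xi I(y).
\]
These inequalities imply (\ref{eq:parabola}). Conversely, given (\ref{eq:parabola}),
the value $y(\ast)$ is unconstrained and can be chosen so that $V(y)$ is slightly
above $\xi I(y)$. Hence $s\not\Sim t$ iff some cut has size at least $\kappa$. \qed
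\end{proof}

The reduction uses exponentially large denominators, as Theorem~\ref{thm:main}(b)
leads one to expect. We turn to the exponent in Theorem~\ref{thm:main}(a).

\begin{theorem}\label{thm:clique}
Let $0<\epsilon\leq1$. Suppose that $\Sim$ can be computed in time
$\bigO(n^{4-\epsilon})$ for turn-based games with $\ell=2$, $m=1$ and $U=\bigO(n^2)$.
Then $4$-cliques in graphs with $N$ vertices can be detected in time
$\bigO(N^{4-\epsilon})$.
\end{theorem}
\begin{proof}
For vertices $s,t$ of the graph, build a flow problem with a source, a sink, and four
copies $c_1,\dots,c_4$ of each vertex $c$. The arcs from the source to $c_1$ and from
$c_3$ to $c_4$ have capacity $1$ if $c$ is adjacent to $s$, and $0$ otherwise. The
arcs from $c_1$ to $c_2$ and from $c_4$ to the sink depend on $t$ in the same way.
For adjacent $c,c'$ there is an arc of unbounded capacity from $c_2$ to $c'_3$. One
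unit can be sent from source to sink iff $s$ and $t$ have two adjacent common
neighbours.

Replace each arc from $x$ to $y$ of finite capacity $\gamma$ by a new vertex with
demand $\gamma$ and unbounded arcs to it from $x$ and from $y$, and add supply
$\gamma$ at $y$. This preserves feasibility. The resulting acyclic graph has
$\bigO(N)$ vertices and does not depend on $s$ or $t$. Let $P$ be its reachability
order. The vector of net supplies has the form $d_s+d'_t$, where each summand has
integer entries of absolute value at most $N$ that sum to zero. It can be routed iff
$(d_s+d'_t)(A)\leq0$ for every up-closed $A\subseteq P$.

Let $\nu$ be uniform on $P$ and $\varepsilon=1/(N|P|)$. For each vertex $s$ of the
graph, add to the game of Lemma~\ref{lem:poset} a state $\hat s$ that moves according
to $\nu+\varepsilon d_s$, and a state $\check s$ that moves according to
$\nu-\varepsilon d'_s$. Give all these states the same label. By (\ref{eq:hall}),
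$\hat s\Sim\check t$ iff $d_s+d'_t$ can be routed. So the graph has a $4$-clique iff
$\hat s\Sim\check t$ for some edge $\set{s,t}$. The game has $\bigO(N)$ states and is
built in time $\bigO(N^3)$. \qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The largest PA-simulation can be computed in expected time $M+npq^{2+o(1)}$, up to a
factor that is polynomial in the number of actions and the bit length for additive
games, and pseudo-polynomial for concurrent games with a fixed number of actions.
For concurrent games with binary probabilities the problem is coNP-complete even
with two actions per player, so some restriction is necessary unless
$\mathrm{P}=\mathrm{NP}$. We leave open whether our bound can be reached
deterministically, or within the space used by earlier partition based algorithms.

\end{document}
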